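# A Short Proof of the Uniformity of a Proximal Method for Metrically Regular Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Aragón Artacho and Geoffroy on the uniform local convergence of the proximal iteration $y\in g_n(x_{n+1}-x_n)+T(x_{n+1})$. Here $T$ acts between Banach spaces, has locally closed graph, and is metrically regular with constant $\kappa$ at a solution of $0\in T(x)$. The functions $g_n$ vanish at the origin and are Lipschitz continuous on a common neighborhood of it. The proof needs only the definition of metric regularity and one geometric series. It applies when the Lipschitz constants have supremum less than $1/(2\kappa)$, a bound that cannot be increased, whereas the original theorem requires $1/(4\kappa)$.

**Key words:** proximal point algorithm, set-valued mapping, metric regularity, strong regularity, successive approximations.

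**AMS Subject Classification:** 49J53, 49J40, 90C48.

## 1 Introduction

In [4] Aragón Artacho and Geoffroy examined a proximal point algorithm for the perturbed inclusion

$$y\in T(x), \tag{1.1}$$

where $T$ is a set-valued mapping between Banach spaces $X$ and $Y$, and $y$ is a parameter near $0$. Given functions $g_n:X\to Y$ with $g_n(0)=0$, Lipschitz continuous with constants $\lambda_n$ on a common neighborhood of the origin, the algorithm reads

$$y\in g_n(x_{n+1}-x_n)+T(x_{n+1})\quad\text{for } n=0,1,2,\ldots \tag{1.2}$$

For $y=0$ and $g_n(u)=\lambda_nu$ in a Hilbert space, this is the method of Martinet [10] and Rockafellar [12].

Suppose that $T$ is metrically regular at $\bar x$ for $0$ with constant $\kappa$, that its graph is locally closed at $(\bar x,0)$, and that $\sup_n\lambda_n<1/(4\kappa)$. The main result of [4], Theorem 3.2 there, provides positive constants $a$, $b$ and $\alpha$ with the following property. Whenever $\|x_0-\bar x\|\le a$ and $\|y\|\le b$, some sequence satisfying (1.2) starts from $x_0$, stays within distance $\alpha$ of $\bar x$, and converges linearly to a solution of (1.1). The convergence is superlinear if $\lambda_n\to0$. The result is *uniform* in that the ball of starting points does not depend on $y$, as in Dontchev's theorem on Newton's method [5].

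The proof in [4] has several layers. The Lyusternik-Graves theorem, itself proved by successive approximations, gives the metric regularity of $g_n(\cdot-\bar x)+T$. A second approximation process [4, Lemma 3.1] transfers the Aubin continuity of the inverse to $[g_n(\cdot-u)+T]^{-1}$ for $u$ near $\bar x$. An inspection of the proof of the Lyusternik-Graves theorem [4, Remark 1] shows that the neighborhoods can be chosen independently of $n$. The proximal sequence is then built from these estimates.

The closest other works are [2] and [3]. Aragón Artacho, Dontchev and Geoffroy [2] had treated the case $y=0$ under the bound $1/(2\kappa)$. Aragón Artacho and Gaydu [3] later showed that the convergent sequences generated by (1.2) inherit the regularity properties of $T$; see [1] for the parallel theory of Newton's method. As we recall them (we did not have the full texts at hand), these papers obtain each iterate from a general existence theorem, either the set-valued fixed point theorem of Dontchev and Hager [6] or a parametric Lyusternik-Graves theorem, and [3] also works with the bound $1/(2\kappa)$. We claim no novelty for that bound.

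In this paper we prove the theorem of [4] without any such tool. Let $x$ solve (1.1) and let $u$ be the current iterate. The next iterate must be a fixed point of

$$\Phi(z)=T^{-1}\big(y-g_n(z-u)\big).$$

Since $g_n(0)=0$, we have $x\in\Phi(u)$. Thus *the jump from the current iterate to the solution is already the first step of a successive approximation for $\Phi$*. Metric regularity lets us continue with steps that shrink by a factor $q$ close to $\kappa\lambda_n$. The remaining steps have total length at most $(q+q^2+\cdots)\|u-x\|$. For $q<1/2$ this one estimate keeps the approximations in the region where $T$ is regular, produces the next iterate, and gives the rate of convergence. Uniformity in $n$ and $y$ needs no separate argument, because regularity is used only for $T$ itself, on one fixed set.

The approximation scheme is the classical one of Lyusternik [9] and Graves [7] (see the survey [8]), used for set-valued contractions in [11] and [6]. The mapping $\Phi$ comes, for $y=0$, from [2], and measuring the error from a solution of the perturbed problem comes from [4, 5]. Our contribution is to start the scheme at the pair $(u,x)$ and run it in a fixed ball. The iteration that underlies the general theorems then proves the convergence result directly, with no excess estimates, no regularity of perturbed mappings, and no radii to adjust from step to step.

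Section 2 contains the definitions. In Section 3 we prove the theorem and deduce the two companion results [4, Theorems 3.3 and 3.4], the second with the best possible constant. We end with two examples.

## 2 Background material

Let $X$ and $Y$ be Banach spaces. For a mapping $F:X\rightrightarrows Y$ we write $\operatorname{gph}F=\{(x,y)\mid y\in F(x)\}$ and $F^{-1}(y)=\{x\mid y\in F(x)\}$. The closed ball with center $x$ and radius $r$ is $\mathbb B_r(x)$, and $d(x,C)=\inf_{c\in C}\|x-c\|$, with $d(x,\emptyset)=\infty$. A set is *locally closed* at one of its points if its intersection with some closed ball of positive radius around that point is closed.

A sequence $x_n$ converges *linearly* to $x$ if $\|x_{n+1}-x\|\le\theta_n\|x_n-x\|$ for all $n$, where $\sup_n\theta_n<1$. It converges *superlinearly* if one can also take $\theta_n\to0$.

**Definition 2.1.** *Let $\bar y\in F(\bar x)$. The mapping $F$ is metrically regular at $\bar x$ for $\bar y$ with constant $\kappa>0$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that*

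$$d(x,F^{-1}(y))\le\kappa\,d(y,F(x))\quad\text{for all }(x,y)\in U\times V. \tag{2.1}$$

We use (2.1) in the following form. Let $k>\kappa$, $z\in U$, $v\in F(z)$ and $v'\in V$. Then

$$\text{there is } z'\in F^{-1}(v')\ \text{ with }\ \|z'-z\|\le k\|v'-v\|. \tag{2.2}$$

Indeed, if $v'=v$ we take $z'=z$, and otherwise $d(z,F^{-1}(v'))\le\kappa\|v'-v\|<k\|v'-v\|$.

The next notion is needed only for uniqueness.

**Definition 2.2.** *The mapping $F$ is strongly metrically regular at $\bar x$ for $\bar y$ with constant $\kappa$ if the neighborhoods in Definition 2.1 can be chosen so that $F^{-1}(y)\cap U$ has at most one element for each $y\in V$.*

## 3 Uniform convergence of the proximal point method

We work under the following hypotheses. They are those of [4, Theorem 3.2], with $1/(4\kappa)$ relaxed to $1/(2\kappa)$.

**(H1)** The mapping $T:X\rightrightarrows Y$ is metrically regular at $\bar x$ for $0$ with constant $\kappa>0$ and neighborhoods $U$ and $V$, and $\operatorname{gph}T$ is locally closed at $(\bar x,0)$.

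**(H2)** The functions $g_n:X\to Y$ satisfy $g_n(0)=0$ and are Lipschitz continuous on a common neighborhood $O$ of $0$, with constants $\lambda_n$ such that $\lambda:=\sup_n\lambda_n<1/(2\kappa)$.

Fix $a,b>0$ with $\kappa b<a$, so small that $\mathbb B_{4a}(0)\subset O$ and that the set

$$W:=\mathbb B_{3a}(\bar x)\times\mathbb B_{b+4\lambda a}(0)$$

lies in $U\times V$ and has closed intersection with $\operatorname{gph}T$. Independently of $a$ and $b$, fix any $k>\kappa$ with $k\lambda<1/2$, and put

$$\theta_n:=\frac{k\lambda_n}{1-k\lambda_n}\le\frac{k\lambda}{1-k\lambda}<1. \tag{3.1}$$

The following lemma performs one step of the method.

**Lemma 3.1.** *Assume* (H1) *and* (H2). *Let $y\in\mathbb B_b(0)$ and $x\in T^{-1}(y)\cap\mathbb B_a(\bar x)$. Then for every $n$ and every $u\in\mathbb B_{2a}(x)$ there is $z\in X$ such that*

$$y\in g_n(z-u)+T(z)\quad\text{and}\quad\|z-x\|\le\theta_n\|u-x\|.$$

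*Proof.* Put $B=\mathbb B_{2a}(x)$, $q=k\lambda_n$ and $h(z)=y-g_n(z-u)$. Every $z\in B$ satisfies $\|z-\bar x\|\le3a$ and $\|z-u\|\le4a$. Hence $h$ is $\lambda_n$-Lipschitz on $B$, and $B\times h(B)\subset W$.

Starting from $z_0=u$ and $z_1=x$, we construct points $z_j\in B$ with

$$h(z_j)\in T(z_{j+1})\quad\text{and}\quad\|z_{j+1}-z_j\|\le q^j\|u-x\|\quad\text{for } j=0,1,2,\ldots \tag{3.2}$$

For $j=0$ this holds because $h(u)=y\in T(x)$. Suppose that $z_0,\ldots,z_j$ have been found, with $j\ge1$. Applying (2.2) at $z_j$ with $v=h(z_{j-1})$ and $v'=h(z_j)$, we get $z_{j+1}\in T^{-1}(h(z_j))$ such that

$$\|z_{j+1}-z_j\|\le k\|h(z_j)-h(z_{j-1})\|\le q\|z_j-z_{j-1}\|\le q^j\|u-x\|.$$

This point lies in $B$, since $z_1=x$ and therefore

$$\|z_{j+1}-x\|\le(q+\cdots+q^j)\|u-x\|\le\theta_n\|u-x\|\le2a. \tag{3.3}$$

By (3.2) the sequence $z_j$ is Cauchy. By (3.3) its limit $z\in B$ satisfies $\|z-x\|\le\theta_n\|u-x\|$. The pairs $(z_{j+1},h(z_j))$ lie in the closed set $W\cap\operatorname{gph}T$ and tend to $(z,h(z))$. Thus $h(z)\in T(z)$, which is the required inclusion. $\square$

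The main theorem follows at once.

**Theorem 3.2.** *Assume* (H1) *and* (H2), *take $a$, $b$ and $\theta_n$ as above, and let $\alpha=3a$. Then for every $y\in\mathbb B_b(0)$ the inclusion $y\in T(x)$ has a solution $x\in\mathbb B_a(\bar x)$. For each such solution and each $x_0\in\mathbb B_a(\bar x)$, there is a sequence $x_n$ in $\mathbb B_\alpha(\bar x)$ which starts from $x_0$, satisfies* (1.2), *and obeys*

$$\|x_{n+1}-x\|\le\theta_n\|x_n-x\|\quad\text{for } n=0,1,2,\ldots \tag{3.4}$$

*In particular, $x_n$ converges to $x$ linearly, and superlinearly if $\lambda_n\to0$.*

*Proof.* A solution $x\in\mathbb B_a(\bar x)$ exists because $d(\bar x,T^{-1}(y))\le\kappa\|y\|<a$ by (2.1). For any such $x$ we have $x_0\in\mathbb B_{2a}(x)$. Given $x_n\in\mathbb B_{2a}(x)$, Lemma 3.1 with $u=x_n$ provides $x_{n+1}$ satisfying (1.2) and (3.4), and so $x_{n+1}\in\mathbb B_{2a}(x)$. The whole sequence thus lies in $\mathbb B_{2a}(x)\subset\mathbb B_\alpha(\bar x)$. By (3.1), $\sup_n\theta_n<1$, and $\theta_n\to0$ when $\lambda_n\to0$. $\square$

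This completes the proof of [4, Theorem 3.2]. We turn to its two companions, beginning with the uniqueness statement [4, Theorem 3.3]. The argument for it is essentially the one in [4].

**Theorem 3.3.** *Assume* (H1) *and* (H2), *and let $T$ be strongly metrically regular at $\bar x$ for $0$ with constant $\kappa$. If $a$ and $b$ are small enough, then the sequence in Theorem 3.2 is the only one in $\mathbb B_\alpha(\bar x)$ that starts from $x_0$ and satisfies* (1.2).

*Proof.* Take $U$ and $V$ as in Definition 2.2. In choosing $a$ and $b$, require also that $\mathbb B_{6a}(0)\subset O$, $\mathbb B_{6a}(\bar x)\subset U$ and $\mathbb B_{b+6\lambda a}(0)\subset V$. Suppose that $u,z,w\in\mathbb B_{3a}(\bar x)$ satisfy

$$v:=y-g_n(z-u)\in T(z)\quad\text{and}\quad v':=y-g_n(w-u)\in T(w).$$

Then $v'\in V$, and (2.2) gives $z'\in T^{-1}(v')$ with

$$\|z'-z\|\le k\lambda\|w-z\|\le\tfrac12\|w-z\|\le3a.$$

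Both $z'$ and $w$ belong to $T^{-1}(v')\cap U$, so $z'=w$. The last display now forces $w=z$. Hence each iterate has only one successor in $\mathbb B_\alpha(\bar x)$. $\square$

When $x_0$ solves (1.1) for a nearby parameter $y_0$, [4, Theorem 3.4] bounds $\|x_n-x_0\|$ by $(\kappa/(1-4\kappa\lambda)+\varepsilon)\|y-y_0\|$, through a further induction. Since Theorem 3.2 lets us prescribe the limit, it is enough to choose that limit close to $x_0$.

**Theorem 3.4.** *Assume* (H1) *and* (H2), *and take $a$, $b$ and $\alpha$ as in Theorem 3.2. Let $x_0\in\mathbb B_{a/2}(\bar x)$, let $y,y_0\in\mathbb B_{b/4}(0)$ with $y_0\in T(x_0)$, and let $\varepsilon>0$. Then some sequence $x_n$ in $\mathbb B_\alpha(\bar x)$ starts from $x_0$, satisfies* (1.2), *converges linearly to a solution of* (1.1), *and obeys*

$$\|x_n-x_0\|\le\Big(\frac{\kappa}{1-\kappa\lambda}+\varepsilon\Big)\|y-y_0\|\quad\text{for all } n. \tag{3.5}$$

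*Proof.* The radii do not depend on $k$, so we may take $k$ close enough to $\kappa$ that $kb\le a$ and $k/(1-k\lambda)\le\kappa/(1-\kappa\lambda)+\varepsilon$. By (2.2) there is $x\in T^{-1}(y)$ with $\|x-x_0\|\le k\|y-y_0\|\le a/2$. Then $x\in\mathbb B_a(\bar x)$, and Theorem 3.2 gives a sequence converging linearly to $x$. For $n\ge1$, (3.1) and (3.4) yield

$$\|x_n-x_0\|\le\|x_n-x\|+\|x-x_0\|\le\Big(\frac{k\lambda}{1-k\lambda}+1\Big)\|x-x_0\|\le\frac{k}{1-k\lambda}\|y-y_0\|.\qquad\square$$

Neither the bound in (H2) nor the constant in (3.5) can be improved. Let $X=Y=\mathbb R$, $T(x)=x/\kappa$ and $g_n(u)=-\lambda u$. The solution of (1.1) is $x=\kappa y$, and (1.2) becomes

$$(1-\kappa\lambda)(x_{n+1}-x)=-\kappa\lambda\,(x_n-x).$$

If $\lambda=1/(2\kappa)$, then $x_{n+1}-x=-(x_n-x)$, and the sequence diverges for every $x_0\ne x$. If $\lambda<1/(2\kappa)$ and $y_0=T(x_0)$, then $|x_1-x_0|=\kappa|y-y_0|/(1-\kappa\lambda)$.

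Finally, the proof of Theorem 3.2 uses completeness in one place, at the end of Lemma 3.1, and every proof must use it somewhere. Let $X=Y$ be the incomplete space of finitely supported real sequences with the supremum norm. Let $T$ be the identity and $g_n=-S/5$, where $S$ is the right shift. Then (H1) and (H2) hold with $\bar x=0$, $\kappa=1$ and $\lambda=1/5<1/(4\kappa)$. For $x_0=0$ and $y=(t,0,0,\ldots)$ with $t\ne0$, the first step of (1.2) forces $x_1=t(1,1/5,1/25,\ldots)$, which is not in $X$.
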